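\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Crlt}{\textnormal{\textsc{CrltOPT}}}
\newcommand{\Indep}{\textnormal{\textsc{IndepOPT}}}

\title{A Short Proof of the Upper Bound for Group Testing\\ under Edge-Faulty Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlation among the nodes of a network can lower the cost of finding the defective ones. In the edge-faulty model, each edge of a known graph survives with probability $r$, and each resulting component is defective as a whole with probability $p$. Nikpey, Kim, Chen, Sarkar and Saeedi Bidokhti bounded the number of tests for a tree on $n$ nodes, with $\epsilon n$ expected errors, by the number of tests for $\lceil n/l\rceil$ independent nodes, where $l\approx\max\{\epsilon/(4\ln(1/r)),1\}$. Their proof rests on a recursive partition of the tree.

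We replace the partition by one use of the pigeonhole principle. This gives their theorem with the same parameters, for every connected graph.

The original proof also counts the tested nodes as independent, although they are not. We show that whenever $l>1$, the inequality holds exactly without this convention, and individual tests suffice. For $l=1$, where no saving is claimed, we remove the convention at the cost of an additive term.
\end{abstract}

\section{Introduction}

Group testing \cite{Dor43} asks for the defective members of a population, using tests that report whether a chosen subset contains at least one defective. The classical probabilistic theory takes the states of the items to be independent. In applications such as the spread of a disease, nearby individuals tend to share a state, and one would like to turn this into a saving in tests.

The work closest to this paper is that of Nikpey, Kim, Chen, Sarkar and Saeedi Bidokhti \cite{NKC22}. Following Arasli and Ulukus \cite{AU21}, they model correlation by the components of a random subgraph. Their strategy is to test a few representative nodes and copy the results to the others. Their central upper bound \cite[Theorem~3.6]{NKC22} concerns trees, and so applies to any connected graph through a spanning tree. This is the theorem we reprove. We keep their idea of representatives, but use none of their lemmas.

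Later work has treated other models. Nikpey, Sarkar and Saeedi Bidokhti \cite{NSS24} allow any joint distribution, and bound the number of adaptive tests through its entropy and the number of defectives. Ravi and Shomorony \cite{RS25} study non-adaptive testing under Markovian correlation. Li, Chai and Zhang \cite{LCZ26} build pools around well-spread representative vertices to recover clustered infections. We know of no earlier simplification of the proof for trees.

\subsection{The Model}

A graph $G=(V,E)$ on $n$ nodes and parameters $0<r,p<1$ are known. The random graph $G_r$ keeps each edge independently with probability $r$. Each component of $G_r$ is defective with probability $p$, independently of the others, and every node takes the state of its component. An algorithm does not see $G_r$, and may be adaptive and randomized. Its \emph{average error} is the expected number of nodes that it mispredicts.

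Let $\Crlt(G,r,p,\epsilon)$ be the least expected number of tests that achieves average error at most $\epsilon n$, where $0<\epsilon\le1$. Let $\Indep(m,p,\epsilon')$ be the least expected number of tests that finds the states of all of $m$ independent items, each defective with probability $p$, with failure probability at most $\epsilon'$.

\subsection{Contributions}

Throughout, we set
\begin{equation}\label{eq:param}
\lambda=\frac{\log[1/(1-\epsilon/2)]}{2\log(1/r)},\qquad l=\max\{\lambda,1\},\qquad m=\lceil n/l\rceil .
\end{equation}
Theorem~3.6 of \cite{NKC22} states that for every tree $G$ and every $\epsilon'<\epsilon/2$,
\begin{equation}\label{eq:main}
\Crlt(G,r,p,\epsilon)\le\Indep(m,p,\epsilon').
\end{equation}
The proof there is a reduction: it shows that finding the states of $m$ representatives, with failure probability $\epsilon'$, is enough. That task is then charged $\Indep(m,p,\epsilon')$ tests, because the representatives are assumed independent \cite[Section~2.2]{NKC22}. We call this the \emph{independence convention}.

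The convention is a real assumption. As $r\to1$, any $m$ nodes of a fixed tree are all defective with probability tending to $p$, rather than $p^m$. So the guarantees of an algorithm for independent items need not carry over.

Theorem~\ref{thm:main}(a) proves the reduction for all parameters and all connected graphs. This is the whole of \eqref{eq:main} in the sense in which \cite{NKC22} proves it. Theorem~\ref{thm:main}(b) goes further and proves \eqref{eq:main} without the convention whenever $\lambda\ge1$, which includes every case with $m<n$.

When $\lambda<1$, inequality \eqref{eq:main} says only that correlation does no harm. In this case, without the convention, we obtain it only up to an additive term $4np+2$ (Proposition~\ref{prop:weak}). This costs a factor $1+o(1)$ in the usual sparse regimes. We also give a short proof of the reduction behind the high-probability version \cite[Theorem~5.6]{NKC22}.

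\subsection{Methods and Ideas}

In \cite[Lemma~3.5]{NKC22} the tree is split into groups of exactly $l$ nodes. Such groups cannot always be connected, so each is built to become connected after adding at most $l$ further nodes. This takes an induction on the tree, with a second recursion inside each step.

The sizes of the groups are in fact irrelevant. By linearity of expectation, it is enough that each node be close to some representative. So we sort the nodes by depth modulo $d+1$ and take the smallest class. This is a standard way to obtain a small distance-$d$ dominating set. The size bound goes back to Meir and Moon \cite{MM75}, and the argument by depth classes appears in Kutten and Peleg \cite{KP98}.

To remove the convention, we note that nodes in different components disagree only with probability $2p(1-p)$. Representatives can therefore be about $l/p$ apart, and about $mp$ of them suffice. We test these one by one, so their dependence plays no role. An algorithm for $m$ independent items cannot be cheaper, since it needs a separate test for each of its roughly $mp$ defectives.

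\section{Preliminaries and Notations}

We write $q=1-p$ and $\mu=\min\{p,q\}$. The state of a node or item $v$ is $X_v\in\{0,1\}$, with $1$ meaning defective. By \eqref{eq:param},
\begin{equation}\label{eq:r}
r^{2\lambda}=1-\epsilon/2 .
\end{equation}

The next lemma is needed only to remove the convention. It uses the familiar fact that an item can be identified only through a test in which no other defective hides it; compare the totally disguised items of Aldridge \cite{Ald19}.

\begin{lemma}\label{lem:indep}
For every $m\ge1$, we have $\Indep(m,p,\epsilon')\ge(1-\epsilon'/\mu)(mp+q)$.
\end{lemma}

\begin{proof}
Take an algorithm with failure probability at most $\epsilon'$. Call item $i$ \emph{pivotal} if flipping $X_i$, with the other states and the algorithm's coins fixed, changes the sequence of test results. This event depends only on the coins and the other states, so it is independent of $X_i$. If $i$ is not pivotal, both values of $X_i$ give the same output, which is then wrong with conditional probability at least $\mu$. Hence $\Pr[i\text{ is pivotal}]\ge1-\epsilon'/\mu$.

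If $i$ is pivotal, consider the first test whose result the flip changes. It is performed in both runs, and it contains $i$ and no other defective item. So each defective pivotal item has a positive test of its own. Moreover, if item $1$ is pivotal and non-defective, there is a negative test. The expected number of tests is therefore at least
\[
\sum_{i=1}^m p\Pr[i\text{ is pivotal}]+q\Pr[1\text{ is pivotal}]\ \ge\ (1-\epsilon'/\mu)(mp+q).\qedhere
\]
\end{proof}

\section{Trees and Other Connected Graphs}

We first choose the representatives and prove the main theorem. We then return to the case $\lambda<1$.

\subsection{An Upper Bound for Connected Graphs}

\begin{lemma}\label{lem:rep}
Let $G$ be connected and let $d=\lfloor\lambda/(pq)\rfloor$. There are a set $S$ of at most $\lceil n/(d+1)\rceil$ nodes and a map $s:V\to S$, both fixed before testing, such that $\Pr[X_v\ne X_{s(v)}]\le\epsilon/2$ for every node $v$.
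\end{lemma}

\begin{proof}
Fix a root. Sort the other $n-1$ nodes into $d+1$ classes, possibly empty, by their distance from the root modulo $d+1$. Let $S$ consist of the root and a smallest class. Then $|S|\le1+\lfloor(n-1)/(d+1)\rfloor=\lceil n/(d+1)\rceil$.

Walk from $v$ toward the root along a shortest path, and let $s(v)$ be the first node of $S$ on the walk. Within $d$ steps the walk has either reached the root or visited every class. So the path from $v$ to $s(v)$ survives in $G_r$ with probability at least $r^d$. By \eqref{eq:r} and Bernoulli's inequality, which applies since $1/(2pq)\ge1$,
\[
r^d\ \ge\ (1-\epsilon/2)^{1/(2pq)}\ \ge\ 1-\frac{\epsilon}{4pq}.
\]
Nodes in different components disagree with probability $2pq$. Hence $\Pr[X_v\ne X_{s(v)}]\le2pq(1-r^d)\le\epsilon/2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $G$ be a tree, or any connected graph, on $n$ nodes. Let $\lambda,l,m$ be as in \eqref{eq:param}, and let $0\le\epsilon'<\epsilon/2$.
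\begin{enumerate}
\item[(a)] There is a fixed set of $m$ nodes such that any procedure that finds their states with failure probability at most $\epsilon'$ achieves, with no further tests, average error at most $\epsilon n$ on $G$. Thus \eqref{eq:main} holds for all parameters under the independence convention.
\item[(b)] If $\lambda\ge1$, then without any convention
\[
\Crlt(G,r,p,\epsilon)\le\Indep(\lceil n/l\rceil,p,\epsilon'),
\]
and non-adaptive individual tests suffice.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $d$, $S$ and $s$ from Lemma~\ref{lem:rep}.

(a) Since $d+1\ge l$, we have $|S|\le m$. Run the procedure on any $m$ nodes that include $S$, and give each node $v$ the state found for $s(v)$. By the union bound, $v$ is mispredicted with probability at most $\epsilon'+\epsilon/2<\epsilon$.

(b) Let $\theta=\min\{1,\epsilon'/\mu\}$, and use the following algorithm.
\begin{enumerate}
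\item With probability $\theta$, make no test and give every node the more likely of the two states.
\item Otherwise, test each node of $S$ individually and give each node $v$ the state of $s(v)$.
\end{enumerate}
Each node is mispredicted with probability at most $\theta\mu+\epsilon/2\le\epsilon'+\epsilon/2<\epsilon$.

It remains to count the tests. Since $l=\lambda$, we have $d+1>l/(pq)$, and so
\[
|S|\ \le\ \lceil mpq\rceil\ \le\ mp+q .
\]
For the last step, if $mp\le1$ then $\lceil mpq\rceil=1=p+q$, and if $mp>1$ then $mpq+1=mp-mp^2+1<mp+q$. The expected number of tests is thus at most $(1-\theta)(mp+q)$. By Lemma~\ref{lem:indep}, this is at most $\Indep(m,p,\epsilon')$.
\end{proof}

\begin{remark}
Since $pq\le1/4$, we have $d+1\ge\max\{4\lambda,1\}$. So part (a) also holds with $l=\max\{2\lambda,1\}$, the value that \cite[Theorem~3.2]{NKC22} obtains for cycles.
\end{remark}

\subsection{An Upper Bound under Weak Correlation}

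Suppose now that $\lambda<1$, so that $m=n$. To avoid the convention here we use a form of Hwang's binary splitting \cite{Hwa72}, whose analysis needs only the marginal probabilities.

\begin{lemma}\label{lem:split}
The states of $k$ items, each defective with probability $p$ and with any dependence among them, can be found without error using at most $1+kp(\log_2(1/p)+3)$ tests in expectation.
\end{lemma}

\begin{proof}
Let $j=\lceil\log_2(1/p)\rceil$. In each round, test a pool of $2^j$ unclassified items, or all of them if fewer remain. If the result is negative, classify the whole pool. Otherwise, find and classify one defective by bisection, using at most $j$ more tests. There are at most $1+k/2^j\le1+kp$ negative rounds. There is one positive round for each defective, and it costs at most $j+1\le\log_2(1/p)+2$ tests.
\end{proof}

\begin{proposition}\label{prop:weak}
For every graph $G$ on $n$ nodes and every $0\le\epsilon'<\epsilon/2$,
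\[
\Crlt(G,r,p,\epsilon)\le\Indep(n,p,\epsilon')+4np+2 .
\]
If $p\to0$ and $np\log(1/p)\to\infty$, then $\Crlt(G,r,p,\epsilon)\le(1+o(1))\,\Indep(n,p,\epsilon')$.
\end{proposition}

\begin{proof}
If $\epsilon\ge p$, declare every node non-defective and make no test. Otherwise $\epsilon'<p/2$. Take an algorithm for $n$ independent items with failure probability at most $\epsilon'$. Let $X$ be the vector of states, $R$ the coins, and $B$ the string of test results. For fixed $R$ the possible strings form a prefix code, whose expected length is at least its entropy. Together with Fano's inequality (see \cite{CT06} for both facts), this gives
\[
\mathbb{E}|B|\ \ge\ H(B\mid R)\ =\ H(X)-H(X\mid B,R)\ \ge\ np\log_2(1/p)-1-\epsilon'n .
\]
Hence $\Indep(n,p,\epsilon')\ge np\log_2(1/p)-1-np/2$. Both claims follow by comparing this with Lemma~\ref{lem:split} for $k=n$.
\end{proof}

\section{A Stronger Notion of Error}

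Theorem~5.6 of \cite{NKC22} asks for at most $\epsilon n$ mispredictions with probability at least $1-\delta$, again under the independence convention. The groups there share connecting edges, so the proof uses a node exposure martingale. We avoid this by choosing representatives that separate the tree, with the usual bottom-up greedy rule (compare \cite{KM77}).

We use Hoeffding's inequality \cite{Hoe63}: if the variables $Y_i\in[0,b_i]$ are independent, then their sum exceeds its mean by $t>0$ or more with probability at most $\exp(-2t^2/\sum_i b_i^2)$.

\begin{theorem}\label{thm:strong}
Let $G$ be a tree on $n$ nodes, let $\delta\ge2\exp(-\epsilon^2n/(2\lambda))$, and let $0\le\epsilon'<\delta/2$. There is a fixed set of $m$ nodes such that any procedure that finds their states with failure probability at most $\epsilon'$ achieves, with no further tests, at most $\epsilon n$ mispredictions with probability at least $1-\delta$.
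\end{theorem}

\begin{proof}
Root the tree. While some node has more than $\lambda$ nodes in its remaining subtree, put a deepest such node in $S$ and delete that subtree. If any nodes are left at the end, add the root to $S$. Each deletion removes at least $l$ nodes, so $|S|\le\lceil n/l\rceil=m$. Run the procedure on any $m$ nodes that include $S$.

Each component $C$ of $G-S$ has at most $\lambda$ nodes, and the parent of its top node is in $S$. Give all of $C$ the state found for that parent. Let $Y_C=|C|$ if one of the $|C|$ edges joining a node of $C$ to its parent is dropped, and let $Y_C=0$ otherwise. If the procedure succeeds, at most $\sum_C Y_C$ nodes are mispredicted.

The $Y_C$ depend on disjoint sets of edges, so they are independent. By \eqref{eq:r}, $\mathbb{E}Y_C\le|C|(1-r^{\lambda})\le|C|\epsilon/2$. Also $\sum_C|C|^2\le\lambda n$. Hoeffding's inequality gives
\[
\Pr\Big[\sum_C Y_C>\epsilon n\Big]\le\exp\Big(-\frac{\epsilon^2n}{2\lambda}\Big)\le\frac{\delta}{2}.
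\]
Adding the failure probability $\epsilon'<\delta/2$ completes the proof.
\end{proof}

Under the convention this is \cite[Theorem~5.6]{NKC22}, with an explicit constant in the exponent. Without the convention, Lemma~\ref{lem:split} supplies a procedure that uses at most $1+mp(\log_2(1/p)+3)$ tests in expectation.

\section{Conclusion}

The upper bound of \cite{NKC22} for trees needs only a small set of nodes that is close to every node, and one class of depths together with the root provides it. Whenever the bound claims a saving, testing that set individually already costs no more than the best algorithm for the corresponding independent problem.

Two questions remain once the independence convention is dropped. The first is whether the additive term in Proposition~\ref{prop:weak} can be removed. The second is whether the exact comparison in Theorem~\ref{thm:main}(b) extends to the stronger notion of error.

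\end{document}
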